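# The Genus of a Market: Nearly Quadratic for Exact Preferences, Nearly Linear for Approximate Ones

Claude

*Autonomous unpublished manuscript*

## Abstract

Durvasula represents a polarized market by a weighted graph in which agents prefer nearer alternatives, and proposes the genus of that graph as a measure of the market's complexity. He shows that the genus cannot be zero once there are nine agents. We ask how small it can be with $n$ agents and $n$ alternatives, allowing graphs of any size.

The answer depends sharply on whether errors are tolerated. Representing a uniformly random preference profile exactly requires genus $\Omega(n^2/\log^2 n)$ with high probability. Genus $O(n^2\log\log n/\log n)$ suffices for any one profile, and a single graph of genus at most $n^2$ represents all profiles. If a vanishing fraction of pairwise comparisons may be wrong, a single graph of genus $n^{1+o(1)}$ serves every profile. The exponent 1 is optimal: with high probability, no graph of genus $o(n/\log^3 n)$ gets more than a $1/2+o(1)$ fraction of the comparisons of a random profile right. The nearly linear construction uses dense Ruzsa–Szemerédi graphs to let almost all shortest paths share a few handles.

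## 1 Introduction

A spatial model explains preferences by placing agents and alternatives in a metric space, with each agent preferring what is close. In his study of communication requirements for stable matching, Durvasula [7] shows that a market admits such a *generating metric space* exactly when its utilities satisfy a linear condition called polarity. He treats the space as a weighted graph and states bounds on the robustness of stable matching in terms of its genus.

Such bounds invite a prior question: *how much genus do preferences actually require?* The generating space built in [7] contains a copy of $K_{n,n}$ for each of the $(n!)^n$ preference profiles, so its genus is superexponential. The only lower bound given there is a profile with nine agents that no planar graph represents.

Other work does not close this gap. For Euclidean models, the necessary dimension is of order $n$ [2], and the error forced by lower dimension is studied in [16]. Rabinovich and Raz [15] prove topological lower bounds for graphs that approximate a given metric, but a profile prescribes no distances, only comparisons. Balls in a graph of genus $g$ have VC-dimension $O(\sqrt{g+1})$ [5], which yields the lower bound $\Omega(\log^2 n)$. We know of no earlier bound that is polynomial in $n$.

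We determine the exponent for both exact and approximate representation. The *accuracy* of a model is the fraction of the agents' pairwise comparisons that it gets right. "Almost every profile" means all but an $o(1)$ fraction as $n\to\infty$.

**Exact representation needs genus $n^{2-o(1)}$.** Almost every profile needs genus $\Omega(n^2/\log^2 n)$, and hence so does every generating space (Corollary 6.2). Some market has a generating space of genus at most $n^2$ (Corollary 4.2). For individual profiles the lower bound cannot be raised to $\Omega(n^2)$, since each one fits in genus $O(n^2\log\log n/\log n)$ (Theorem 3.2).

**Approximate representation has a threshold at genus $n^{1+o(1)}$.** One graph of genus $n^{1+O(1/\log\log n)}$ represents every profile with accuracy $1-o(1)$ (Theorem 4.4). At genus $o(n/\log^3 n)$, the best accuracy for almost every profile is at most $1/2+o(1)$, which is no better than guessing (Theorem 6.4).

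The nearly linear construction is the main result. It is a cardinal statement as well: it sets a $1-o(1)$ fraction of the $n^2$ distances independently, up to a common additive constant. The obstacle is that crossing shortest paths create shortcuts. If the path from $a$ to $x$ crosses the path from $b$ to $y$, then
$$d(a,y)+d(b,x)\le d(a,x)+d(b,y).$$
This does no harm if we have given up on the pairs $(a,y)$ and $(b,x)$. Alon, Moitra and Sudakov [1], building on Fox and Loh [9], found nearly complete graphs that split into few induced matchings. We use a power of such a graph to route nearly all pairs through a network with $n^{1+o(1)}$ links, and we choose lengths so that the shortcuts never help the pairs we kept.

Several other ingredients have precedents. Our planar building block is a version of the Monge emulator of Chang and Ophelders [4]. The grouping in Theorem 3.2 is Lupanov's device from circuit complexity, and deriving a lower bound from the absence of large bicliques follows Nechiporuk; see [11] for both. Theorem 6.1 uses Clarkson–Shor sampling [6] and is a surface analogue of incidence bounds for planar regions [3, 10, 12]. Lemma 6.3 is related to a bound on distance profiles in unweighted graphs by Kluk, Pilipczuk, Pilipczuk and Stamoulis [13]. They treat the genus as a constant, whereas we need linear dependence on it.

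Section 2 gives definitions. Section 3 introduces the building block and represents a single profile. Section 4 constructs graphs that serve all profiles. Section 5 proves a topological lemma, from which Section 6 derives both lower bounds. Section 7 discusses the results.

## 2 Preliminaries

A *profile* $R=(R_a)_{a\in[n]}$ gives each of $n$ agents a strict ranking of $n$ alternatives. We write $\rho_a(x)\in[n]$ for the rank of $x$ in $R_a$, with $1$ the best. A *random profile* has independent uniform rankings.

Graphs are finite, connected and undirected, with positive edge lengths and shortest-path metric $d$. The *genus* of a graph is the least genus of a closed orientable surface in which it embeds. Attaching a leaf does not change the genus. Neither does joining separate components by bridges, so we may leave our constructions disconnected.

**Definition 2.1 (Accuracy).** A *placement* in a graph $G$ is a pair of maps $\alpha,\beta:[n]\to V(G)$. Its *accuracy* for $R$ is the fraction of the $n\binom n2$ triples $(a,x,y)$ with $\rho_a(x)<\rho_a(y)$ for which
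$$d(\alpha(a),\beta(x))<d(\alpha(a),\beta(y)).$$
The graph *represents* $R$ if some placement has accuracy $1$.

**Definition 2.2 (Generating Space [7]).** A *market profile* $U$ assigns to every $R$ nonpositive utilities $U[R](a,x)$ that induce $R$. A graph *generates* $U$ if every $R$ has a placement with $U[R](a,x)=-d(\alpha_R(a),\beta_R(x))$ for all $a,x$.

Thus a graph generates some market profile if and only if it represents every profile. That market profile is then polarized, by the triangle inequality.

## 3 Warming Up: Representing a Single Profile

Any profile can be represented on $K_{n,n}$, whose genus is of order $n^2$. In this section we do slightly better, using a planar gadget that also drives Section 4.

Call a real matrix $D$ *Monge* if, for every column $c$, the increment $D(i,c+1)-D(i,c)$ is nonincreasing in the row $i$.

**Lemma 3.1 (cf. [4]).** *Let $D$ be Monge. For every sufficiently large $L$ there is a graph drawn in a disc, with one leaf (a* terminal*) on the boundary for each row and each column, such that:*

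1. *around the boundary, the rows appear in decreasing order, followed by the columns in increasing order;*
2. *the distance from row terminal $i$ to column terminal $c$ is $2L+D(i,c)$;*
3. *any two terminals are at distance at least $2L-O(1)$, where the constant depends on $D$ but not on $L$.*

*Proof.* Take a grid with vertices $(i,c)$, numbering rows upward from $1$ and columns rightward from $1$. Give the edge from $(i,c)$ to $(i,c+1)$ length $D(i,c+1)-D(i,c)+W$, where $W$ makes all these lengths positive. Give each vertical edge a length $W'$ exceeding the total length of any row. Attach row terminal $i$ to $(i,1)$ by an edge of length $L+D(i,1)-(i-1)W'$. Attach column terminal $c$ to $(1,c)$ by an edge of length $L-(c-1)W$. Properties 1 and 3 are immediate.

A path from $(i,1)$ to $(1,c)$ uses at least $i-1$ vertical edges. If it rises above row $i$, it uses two more and is not shortest. Otherwise, by the Monge property, it pays at least the price in row $i$ for each gap between columns. So it is optimal to follow row $i$ and then column $c$, which gives property 2. ∎

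**Theorem 3.2.** *Every profile is represented by a graph of genus $O(n^2\log\log n/\log n)$.*

*Proof.* Let $k$ be the largest integer with $k\cdot k!\le n$, so $k=\Theta(\log n/\log\log n)$. Split the alternatives into $\lceil n/k\rceil$ blocks of size at most $k$.

For each block and each ordering of it that some agent uses, form the matrix $D(a,x)=n^{-a}\rho_a(x)$. Its rows are the agents using that ordering, in increasing order of $a$. Its columns are the block, from best to worst. The increments in row $a$ lie in $[n^{-a},n^{1-a})$, so $D$ is Monge.

Apply Lemma 3.1 to all these matrices with a common large $L$. Identify all terminals belonging to the same agent, and likewise for each alternative. Each pair $(a,x)$ lies in exactly one gadget, and a path with two or more passages through gadgets has length at least $4L-O(1)$. Hence $d(a,x)=2L+n^{-a}\rho_a(x)$, and the graph represents $R$.

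Deleting the terminal edges leaves a planar graph. There are at most $\lceil n/k\rceil(n+k\cdot k!)=O(n^2/k)$ of them, and each can be restored with one handle. ∎

## 4 Upper Bounds on Genus

We now build graphs that serve all profiles. The argument has two steps. We first turn any decomposition into induced matchings into a graph with freely adjustable distances. We then supply a good decomposition.

### 4.1 From Induced Matchings to Surfaces

Regard $Z_0\subseteq V\times V$ as a bipartite graph. A matching $M\subseteq Z_0$ is *induced* if it contains every pair of $Z_0$ whose left and right ends are both covered by $M$.

**Theorem 4.1.** *Let $|V|=m$, and suppose $Z_0\subseteq V\times V$ is partitioned into $q$ induced matchings. Let $r,J\ge1$, and put*
$$Z=\{(u,w)\in V^r\times V^r:\ (u_\ell,w_\ell)\in Z_0\text{ for all }\ell\}.$$
*Let numbers $\eta_j(u,w)\in[0,1)$ be given for $0\le j<J$ and $(u,w)\in Z$. Then there is a graph of genus at most $rm^2\max(m,q)^{r-1}$, with vertices $s(u,j)$ and $s'(w,j)$, and a constant $\Lambda$, such that*
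$$d\big(s(u,j),s'(w,j)\big)=\Lambda+\eta_j(u,w)\qquad\text{for all }j\text{ and all }(u,w)\in Z.$$

The genus bound does not depend on $J$, which will be the number of profiles.

*Proof.* Call the matchings $M_1,\dots,M_q$. Label the pairs of each matching with distinct *digits* from $\{0,\dots,m-1\}$. Set
$$K_\ell=Jm^\ell,\qquad K=K_r,\qquad \mu_\ell=(4Kqr)^{r-\ell},\qquad \theta(z_1,\dots,z_k)=2K\sum_{h=1}^k\mu_{h-1}z_h .$$

**Nodes.** For $0\le\ell<r$, there is a *left node* of level $\ell$ for each string
$$(z_1,\dots,z_\ell;\,u_{\ell+1},\dots,u_r)\in[q]^\ell\times V^{r-\ell},$$
and a *right node* of level $\ell$ for each such string. There is a *middle node* for each $(z_1,\dots,z_r)\in[q]^r$. Middle nodes serve as level $r$ for both sides.

Each left or right node of level $\ell$ holds a gadget from Lemma 3.1, all with the same large $L$. Its rows are the integers $0\le i<K_\ell$. Its columns are the pairs $(z,i')$ with $z\in[q]$ and $0\le i'<K_\ell$. Its matrix is
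$$D\big(i,(z,i')\big)=\mu_\ell(i'-i)^2\ \pm\ \theta(z_1,\dots,z_\ell,z)\,(i'-i),\tag{1}$$
with sign $+$ on the left and $-$ on the right. Up to terms depending only on the row or only on the column, this equals $-2\mu_\ell\, i\,(i'\pm Kz)$. So $D$ is Monge when the columns are sorted by $i'\pm Kz$. In this order, the columns with a given $z$ are consecutive and sorted by $i'$.

A middle node holds $K$ disjoint edges, numbered $0,\dots,K-1$ and drawn side by side in a disc. The two ends of edge $i$ serve as row terminal $i$ for the left and right sides respectively.

**Links.** Consider a left node $(z_1,\dots,z_\ell;u_{\ell+1},\dots,u_r)$. Suppose $u_{\ell+1}$ is the left end of the pair with digit $e$ in $M_z$. We *link* this node to $(z_1,\dots,z_\ell,z;u_{\ell+2},\dots,u_r)$ by identifying, for every $i'$, column terminal $(z,i')$ of the former with row terminal $eK_\ell+i'$ of the latter. Since $z$ and $e$ determine $u_{\ell+1}$, no terminal is used by two links. Right nodes are linked in the same way, using right ends.

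Let $s(u,j)$ be row terminal $j$ of the left node $u$ of level $0$, and define $s'(w,j)$ likewise on the right.

**Middle edges.** Given $(u,w)\in Z$ and $j$, let $M_{z_\ell}$ be the matching containing $(u_\ell,w_\ell)$, and let $e_\ell$ be the digit of this pair. Put
$$i^*=j+\sum_{\ell=1}^r e_\ell K_{\ell-1}.$$
Give edge $i^*$ of the middle node $(z_1,\dots,z_r)$ length $L+\eta_j(u,w)$. This is consistent, because the node and $i^*$ determine $j$, $u$ and $w$. All other middle edges have length $L$.

**The genus.** Each link matches a run of consecutive terminals of one disc with a run of consecutive terminals of another, in order. It can therefore be drawn on a single band joining the discs. All bands between two given adjacent levels are attached in the same way, so we may orient the discs one level at a time to obtain an orientable surface with boundary. By Euler's formula, its genus is at most half the number of bands. On each side there are
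$$q^\ell\,|Z_0|\,m^{r-\ell-1}\le m^2\max(m,q)^{r-1}$$
links between levels $\ell$ and $\ell+1$. The genus bound follows.

**The distances.** Fix $j$ and $(u,w)\in Z$. A simple path from $s(u,j)$ to $s'(w,j)$ is a sequence of passages through nodes. It must cross each left level, the middle, and each right level. Call it *direct* if it makes only these $2r+1$ passages. Any other path has length at least $(4r+2)L-O(1)$. We will find a direct path of length less than $(4r+1)L+1$, so for large $L$ only direct paths matter.

Suppose a direct path uses the middle node $(z_1,\dots,z_r)$. By the definition of the links, $M_{z_\ell}$ covers $u_\ell$ on the left and $w_\ell$ on the right. As it is induced, it contains $(u_\ell,w_\ell)$. So the middle node is the one assigned to $(u,w)$, and the path meets the same digits $e_1,\dots,e_r$ on both sides.

Let $\Delta_\ell$ and $\Delta'_\ell$ be the values of $i'-i$ in its left and right passages at level $\ell$. Computing the number of its middle edge from each side gives
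$$i^*+\sum_\ell\Delta_\ell=i^*+\sum_\ell\Delta'_\ell.\tag{2}$$
Write $\theta_k=\theta(z_1,\dots,z_k)$. By (1), the length of the path is at least $(4r+1)L+E$, where
$$E=\sum_{\ell=0}^{r-1}\Big[\mu_\ell\big(\Delta_\ell^2+\Delta_\ell'^2\big)+\theta_{\ell+1}\big(\Delta_\ell-\Delta'_\ell\big)\Big].$$
By (2), we may replace each $\theta_{\ell+1}$ by $\theta_{\ell+1}-\theta_r$ without changing $E$. Moreover,
$$|\theta_{\ell+1}-\theta_r|\le 2Kqr\,\mu_{\ell+1}=\mu_\ell/2 .$$
Since $\Delta_\ell$ and $\Delta'_\ell$ are integers,
$$E\ge\sum_\ell\frac{\mu_\ell}{2}\big(\Delta_\ell^2+\Delta_\ell'^2\big).$$
This is at least $1$ unless every $\Delta_\ell$ and $\Delta'_\ell$ vanishes. When they all vanish, the path uses edge $i^*$, and the shortest such path has length exactly $(4r+1)L+\eta_j(u,w)$. Take $\Lambda=(4r+1)L$. ∎

The trivial decomposition already gives a generating space of polynomial genus.

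**Corollary 4.2.** *For every $n$, some polarized market profile has a generating space of genus at most $n^2$.*

*Proof.* Take $r=1$ and $V=[n]$, and split $Z_0=V\times V$ into single pairs. Let $j$ index the profiles, and put $\eta_j(a,x)=\rho_a(x)/(n+1)$, using the ranks in profile $j$. The placement $\alpha(a)=s(a,j)$, $\beta(x)=s'(x,j)$ represents that profile. ∎

### 4.2 Nearly Linear Genus

The next lemma is the construction of Alon, Moitra and Sudakov [1, Section 2.1]. We include a short proof of the bipartite form that we need.

**Lemma 4.3.** *Let $V=[C]^k$ and $m=C^k$. Some $Z_0\subseteq V\times V$ omits at most a $2e^{-2k/C^4}$ fraction of all pairs and can be partitioned into at most $32^km$ induced matchings.*

*Proof.* Let $\lambda$ be the mean of $\|u-w\|_2^2$ over $V\times V$. Let $Z_0$ consist of the pairs with $\big|\|u-w\|_2^2-\lambda\big|\le k$. Hoeffding's inequality bounds the omitted fraction.

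Group the pairs of $Z_0$ by the sum $u+w$. There are at most $(2C)^k$ groups, and each is a matching. Say that distinct pairs $(u,w)$ and $(u',w')$ of one group *conflict* if $(u,w')\in Z_0$. This relation is symmetric, since $u-w'=u'-w$. For conflicting pairs, the parallelogram law gives
$$\|u-u'\|_2^2=\tfrac12\|u-w\|_2^2+\tfrac12\|u'-w'\|_2^2-\|u-w'\|_2^2\le2k .$$
Thus $u-u'$ is a nonzero integer vector of $\ell_1$-norm at most $2k$. There are fewer than $2^k\binom{3k}{k}\le16^k$ such vectors. Greedy coloring splits each group into at most $16^k$ classes without conflicts, and these are induced matchings. ∎

**Theorem 4.4.** *For all sufficiently large $n$, there is a graph of genus $n^{1+O(1/\log\log n)}$ in which every profile has a placement of accuracy at least $1-\exp(-(\ln n)^{1/6})$.*

*Proof.* Apply Lemma 4.3 with $C=\lfloor(\ln n)^{1/6}\rfloor$ and $k=C^5$, and let $r=\lceil\log_m n\rceil$. The set $Z$ of Theorem 4.1 omits at most a fraction $\varepsilon=2re^{-2C}$ of $V^r\times V^r$. By averaging, we can identify the agents and the alternatives with $n$-element subsets of $V^r$ so that at most $\varepsilon n^2$ agent–alternative pairs lie outside $Z$.

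Let $j$ index the profiles. Put $\eta_j(a,x)=\rho_a(x)/(n+1)$ for agent–alternative pairs in $Z$, and $\eta_j=0$ on the rest of $Z$. In the placement for profile $j$, a comparison is right whenever both of its pairs lie in $Z$. Each omitted pair affects $n-1$ comparisons, so the accuracy is at least $1-2\varepsilon$. For large $n$ we have $2\varepsilon\le\exp(-(\ln n)^{1/6})$.

Since $m^{r-1}<n$, the genus is at most
$$rm^2(32^km)^{r-1}\le rm^2\,n^{1+\ln32/\ln C}.$$
Finally, $r=O(\log n)$ and $\ln m=O((\log n)^{5/6}\log\log n)$, so this is $n^{1+O(1/\log\log n)}$. ∎

The pairs on which the model may err are fixed in advance, and they do not depend on the profile.

## 5 Balls on a Surface

An agent's best few alternatives form a ball around that agent. This section describes how balls can overlap on a surface.

Let $G$ be embedded in a closed orientable surface of genus $g$. Consider $h\ge3$ balls
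$$B_a=\{v\in V(G): d(c_a,v)\le r_a\},\qquad a\in[h],$$
whose indices we call agents. The centers may coincide, and the radii are arbitrary real numbers.

We first put the balls in general position. Attach a new leaf $o_a$ to each center $c_a$ by an edge of length $1$, and regard all edges as continuous intervals. Put $f_a(v)=d(o_a,v)-r'_a$, with $r'_a$ slightly larger than $r_a+1$, so that an original vertex $v$ lies in $B_a$ exactly when $f_a(v)\le0$.

Each $f_a$ is piecewise linear with slopes $\pm1$. Choose the $r'_a$ so that no two of these functions agree at a vertex or at a point where any of them changes slope. Two functions that agree at a point must then have opposite slopes there. This gives the first of the following facts, and the triangle inequality gives the second.

- **(G)** Ties $f_a=f_b$ with $a\ne b$ occur at finitely many points, all interior to edges. No three functions agree at a point.
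- **(M)** Along a shortest path starting at $o_a$, the difference $f_a-f_y$ is nondecreasing for every $y$.

Let $S\subseteq[h]$. A *border point* of $S$ is a point $v$ at which $\min_{c\in S}f_c(v)$ is attained by two agents, its *owners*. For such a point, let
$$T(v)=\{y\in[h]: f_y(v)<\min_{c\in S}f_c(v)\}.$$

**Lemma 5.1.** *The border points of $S$ can be arranged into at most $3h+6g$ sequences. Within each sequence $v_1,v_2,\dots$, all points have the same two owners, and every $y\in T(v_i)$ belongs either to all $T(v_j)$ with $j\le i$ or to all $T(v_j)$ with $j\ge i$.*

*Proof.* Fix a shortest-path tree from each $o_a$. For a border point $v$ with owners $a$ and $b$, let $\Gamma(v)$ be the union of shortest paths from $o_a$ and $o_b$ to $v$, each following its tree as far as the edge containing $v$.

By (M) and (G), $a$ is the unique minimizer in $S$ at every point of its half of $\Gamma(v)$ other than $v$. Hence the halves belonging to $a$ form a tree rooted at $o_a$, with the border points owned by $a$ as its other leaves. Trees of different agents meet only at border points. The tree of $a$ contains no $o_y$ with $y\ne a$, because $o_y$ is a leaf of the graph.

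We can therefore push the curves $\Gamma(v)$ apart, by an arbitrarily small amount, into simple arcs $\tilde\Gamma(v)$ with the same ends and disjoint interiors. These interiors avoid the $h$ *marked points* $o_y$.

We use the following standard facts (see [8, Chapter 1] for background). Disjoint arcs between marked points fall into at most $3h+6g-6$ isotopy classes, since this is the number of edges in a triangulation with the marked points as vertices. The arcs of one class can be ordered so that any two bound a disc that contains the arcs between them and no marked point other than their ends. These ordered classes are our sequences.

Let $y\in T(v_i)$, and let $Q$ be a shortest path from $o_y$ to $v_i$. Suppose $Q$ misses both $\Gamma(v_j)$ and $\Gamma(v_l)$, where $j<i<l$. Only finitely many paths $Q$ are involved, so we may assume that the perturbation was small compared with the distance between any such disjoint sets. Then $Q$, extended by a short segment to the interior of $\tilde\Gamma(v_i)$, misses $\tilde\Gamma(v_j)\cup\tilde\Gamma(v_l)$. But it starts outside the disc bounded by these arcs and ends inside, a contradiction. So $Q$ meets every $\Gamma(v_j)$ with $j\le i$, or every $\Gamma(v_j)$ with $j\ge i$.

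Finally, suppose $Q$ meets $\Gamma(v_j)$ at a point $u$, say on the half belonging to $a$. Applying (M) first along that half and then along $Q$ gives
$$f_y(v_j)-f_a(v_j)\le f_y(u)-f_a(u)\le f_y(v_i)-f_a(v_i)<0 .$$
Thus $y\in T(v_j)$. ∎

## 6 Lower Bounds on Genus

### 6.1 Exact Representation

We show that balls on a surface of low genus cannot contain many alternatives unless many balls share many alternatives. Random preferences do not have such overlaps.

**Theorem 6.1.** *In a graph of genus $g$, take $n\ge3$ balls $B_a$ and $n$ vertices $\beta(x)$, with repetitions allowed. Let $H=\{(a,x):\beta(x)\in B_a\}$. If $H$ contains no $K_{t,t}$, then*
$$|H|\le216\,t^2(g+n).$$

*Proof.* Use the setting of Section 5 with $h=n$. Say that $y$ is *ahead* of $a$ at $v$ if $f_y(v)<f_a(v)$. For each $(a,x)\in H$, fix a shortest path from $o_a$ to $\beta(x)$. By (M), an agent who gets ahead of $a$ on this path stays ahead, and so its ball contains $\beta(x)$.

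Discard $(a,x)$ if fewer than $4t$ agents are ahead of $a$ at $\beta(x)$. This removes at most $4t$ pairs for each $x$. Also discard $(a,x)$ if at least $t$ agents are ahead of $a$ at $o_a$. The balls of those agents contain every $\beta(x)$ in $B_a$, so this removes fewer than $t$ pairs for each $a$. In total at most $5tn$ pairs are discarded.

For a remaining pair, list the agents $y_1,y_2,\dots$ in the order in which they get ahead of $a$, starting with those ahead at $o_a$. By (G) and (M), the agents $y_t,y_{t+1},\dots$ overtake $a$ at distinct points of the path.

Form $S$ by including each agent independently with probability $p=1/(2t)$. Call the pair *good* if $a\in S$, none of $y_1,\dots,y_{2t-1}$ is in $S$, and at least one of $y_{2t},\dots,y_{4t-1}$ is in $S$. This has probability
$$p(1-p)^{2t-1}\big(1-(1-p)^{2t}\big)\ge\frac{e^{-1}(1-e^{-1})}{2t}>\frac1{9t}.$$
For a good pair, let $v$ be the point where the first member of $S$ in the list draws level with $a$. Then $v$ is a border point of $S$, one of its owners is $a$, and $|T(v)|\ge2t-1$. Every $y\in T(v)$ has $(y,x)\in H$.

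Fix a sequence from Lemma 5.1 and one of its owners $a$. Suppose that $2t-1$ good pairs $(a,x_1),\dots,(a,x_{2t-1})$ have their points in this sequence. Index them in the order of those points, which may repeat. Let $v$ be the point of $(a,x_t)$. By the lemma, each agent of $T(v)$ is adjacent in $H$ to all of $x_1,\dots,x_t$ or to all of $x_t,\dots,x_{2t-1}$. One of these cases holds for at least $t$ agents, giving a $K_{t,t}$.

Each sequence therefore accounts for fewer than $4t$ good pairs. Taking expectations,
$$|H|\le5tn+9t\cdot4t\,(3n+6g)\le216\,t^2(g+n).\qquad∎$$

Call the best $\lfloor n/2\rfloor$ alternatives of an agent its *top half*, and the rest its *bottom half*.

**Corollary 6.2.** *Almost every profile has the following property. For any placement in any graph of genus $g$, let $k_a$ count the alternatives that are strictly closer to $a$ than every alternative in the bottom half of $a$. Then*
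$$\sum_a k_a=O\big((g+n)\log^2n\big).$$
*In particular, almost every profile needs genus $\Omega(n^2/\log^2n)$ to be represented. Every generating space of every market profile has genus $\Omega(n^2/\log^2 n)$.*

*Proof.* Let $t=\lceil2\log_2n\rceil$. In a random profile, the probability that some $t$ agents share $t$ alternatives in their top halves is at most
$$\binom nt^2 2^{-t^2}\le (t!)^{-2}=o(1).$$
Suppose this does not happen. The alternatives counted by $k_a$ are those in some ball around $\alpha(a)$, and all lie in the top half of $a$. So Theorem 6.1 applies. If the placement has accuracy $1$, then $k_a=\lfloor n/2\rfloor$ for every $a$. ∎

### 6.2 Approximate Representation

Corollary 6.2 does not bound accuracy, since a few badly placed alternatives can make every $k_a$ zero. We instead show that a small group of agents can distinguish only a limited number of kinds of alternatives.

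**Lemma 6.3.** *For any $h\ge3$ balls in a graph of genus $g$, the set $\{a: v\in B_a\}$ takes at most $12h^3(g+h)$ values as $v$ ranges over the vertices.*

*Proof.* Each such set is an initial segment of the agents sorted by $f_a(v)$. Walk to $v$ from a fixed base vertex. By (G), a new initial segment can appear only at a point $u$ where two agents $a,b$ tie. It then equals $T(u)\cup\{a\}$ or $T(u)\cup\{b\}$, where $u$ is regarded as a border point of $S=\{a,b\}$.

Along a sequence from Lemma 5.1, each of the other $h-2$ agents enters or leaves $T$ at most twice. So $T$ takes at most $2h$ values on that sequence. The number of initial segments is therefore at most
$$h+1+2\binom h2(3h+6g)\,2h\le12h^3(g+h).\qquad∎$$

**Theorem 6.4.** *Let $g=g(n)=o(n/\log^3n)$. For almost every profile, every placement in every graph of genus at most $g$ has accuracy at most $1/2+o(1)$.*

*Proof.* It suffices to prove the bound $1/2+2/b$ for each fixed integer $b\ge2$. Put $h=8b^3\lceil\ln n\rceil$ and $N=12h^3(g+h)$. Then $N=o(n)$, so $N\le n/(8b^3)$ for large $n$.

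Given a placement, move each alternative to a new leaf on a very short edge, so as to break all ties and preserve all strict comparisons. This does not lower the accuracy. Cut each agent's distance ranking into $b$ consecutive tiers of size at most $\lceil n/b\rceil$, and reorder each tier by index. Call the resulting profile the *coarsening* of the placement. The reordering changes at most a $1/b$ fraction of the comparisons.

Fix a set $A$ of $h$ agents. For each $i\le b$, the first $i$ tiers of an agent are the alternatives in a ball. By Lemma 6.3, the $h\times n$ matrix recording membership in these balls has at most $N$ distinct columns. There are at most $2^{hN}N^n$ such matrices. Hence, over all graphs of genus at most $g$ and all placements, the restriction of the coarsening to $A$ has at most
$$\big(2^{hN}N^n\big)^b\le\exp(bhN+bn\ln n)\le\exp\!\Big(\frac{hn}{4b^2}\Big)$$
possible values.

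Fix one of these values. Generate the random rankings of $A$ by sorting $hn$ independent uniform scores. The fraction of comparisons on which they agree with the fixed value has mean $1/2$, and changing one score changes it by at most $2/(hn)$. By the bounded differences inequality [14], it exceeds $1/2+1/b$ with probability at most $\exp(-hn/(2b^2))$.

A union bound over all values and all sets $A$ gives failure probability at most $n^h\exp(-hn/(4b^2))=o(1)$. Outside this event, averaging over $A$ shows that every coarsening agrees with the profile on at most a $1/2+1/b$ fraction of all comparisons. So every placement has accuracy at most $1/2+2/b$. ∎

## 7 Commentary and Open Problems

The table collects our bounds. Each lower bound holds for almost every profile, even when the graph may depend on the profile.

| Requirement | Necessary genus | Sufficient genus |
|---|---|---|
| Accuracy $1/2+\delta$, for fixed $0<\delta<1/2$ | $\Omega(n/\log^3n)$ | $n^{1+O(1/\log\log n)}$ |
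| Accuracy $1-o(1)$, one graph for all profiles | $\Omega(n/\log^3n)$ | $n^{1+O(1/\log\log n)}$ |
| Exact, one profile | $\Omega(n^2/\log^2n)$ | $O(n^2\log\log n/\log n)$ |
| Exact, one graph for all profiles | $\Omega(n^2/\log^2n)$ | $n^2$ |

Two consequences concern the use of genus as a measure of market complexity. First, no large market in the sense of [7] is topologically simple. Every generating space has $\log g\ge(2-o(1))\log n$, so a bound expressed through $\log g$ is always at least logarithmic in the size of the market.

Second, a high rate of correct comparisons says little about the structure of a market. Nearly linear genus fits any profile almost perfectly, including pure noise. Yet by Corollary 6.2, for almost every profile such a fit places a bottom-half alternative among the $n^{o(1)}$ nearest alternatives of a typical agent. The unavoidable errors thus occur near the top of the lists, where deferred acceptance begins. We make no claim that these approximations preserve stable matchings. Our constructions also separate utilities by tiny relative gaps, so they say nothing about the genus of highly robust markets.

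We have determined the exponents but not the lower-order factors, and three problems remain.

1. For a single profile, our exact bounds differ by a factor of $\log n\log\log n$. For generating spaces they differ by $\log^2n$. Does a generating space need genus $\Omega(n^2)$? If so, serving all profiles is strictly harder than serving the worst one.
2. Can genus $O(n)$ achieve accuracy $1-o(1)$ for every profile?
3. How does the necessary genus grow from $n^{1+o(1)}$ to $n^{2-o(1)}$ as the permitted error shrinks polynomially in $n$? Theorem 4.1 converts any nearly complete union of few induced matchings into an upper bound for this tradeoff.
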